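# Self-Tuning Event-Triggered Control for Exponential Synchronization of Linear Networks without Global Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers identical linear nodes that broadcast over an ideal channel on a fixed directed graph with a spanning tree. An event-triggering rule (ETR) is designed whose threshold and dwell time tune themselves, so that no node needs the network size, a Laplacian eigenvalue, or a bound on either. Firstly, the rule gives exponential synchronization for every gain that synchronizes the continuously coupled network and, with a self-tuned gain, for every stabilizable node model. If each node appends one scalar to finitely many of its messages, the rate, the overshoot factor and a positive lower bound on the inter-event times are independent of the initial state. Without this scalar, the guarantees are uniform on bounded sets of initial states. Secondly, for a fixed gain and undirected graphs whose nonzero spectrum lies in a fixed compact part of the synchronization region, the rate and the eventual inter-event times have lower bounds independent of the network size. Finally, a counterexample shows that constants chosen from local data cannot in general replace the tuning.

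## 1 Introduction

In event-triggered control (ETC) of a network, a node transmits only when a locally checked condition holds (see Nowzari et al., 2019, for a survey). A useful ETR should synchronize the network, keep the transmissions of each node a positive time apart, and use only parameters that a node can know. These demands conflict, because the admissible waiting time depends on a stability margin of the whole network.

Early designs used exponentially decaying thresholds, for integrators (Seyboth et al., 2013) and then for general linear nodes (Garcia et al., 2015). Their inter-event bounds require the threshold to decay more slowly than the network converges. Following Tallapragada and Chopra (2014), Liu, Cao, De Persis and Hendrickx (2017) combined a relative threshold with a dwell time instead. They proved asymptotic synchronization on connected undirected graphs for any gain that works under continuous coupling. Their constants depend on the number $N$ of nodes and on the Laplacian spectrum, and their Remark 3 asks how local parameters could be used instead.

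Later work removed global parameters in other settings. For single integrators, Berneburg and Nowzari (2021) obtained locally designable minimum inter-event times. For general linear nodes, Cheng and Li (2019) and Li et al. (2020) used adaptive coupling strengths on undirected graphs, and Cheng et al. (2024) treated strongly connected and leader–follower digraphs. These three papers prove asymptotic consensus and exclude Zeno behaviour. Closest to our aim, Qian and Wan (2021) obtained asymptotic consensus and a positive minimum inter-event time without global information. The adaptive designs construct their own control law, so they do not implement a prescribed gain. We also know of no earlier design for general linear nodes on digraphs that uses no global parameter and gives both an exponential estimate and a dwell time independent of the initial state.

This paper keeps the estimators of Liu et al. (2017) and their assumption of ideal communication, and allows any fixed digraph with a spanning tree. There are three contributions.

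Firstly, a single ETR gives exponential synchronization with a positive dwell time for every synchronizing gain. If no such gain is known, a self-tuned one does the same for every stabilizable node model (Theorem 1 and Corollary 1). The constants are independent of the initial state when each node appends a scalar to at most $N$ messages. They are uniform on bounded sets when nothing is appended.

Secondly, for a fixed gain, the rule eventually attains every dwell time on its design curve that passes a small-gain test, although no node can evaluate that test (Theorem 2). On undirected graphs with nonzero spectrum in a fixed compact part of the synchronization region, this eventual bound does not depend on $N$. With the appended scalar, the bound valid at all times can be of order $1/\ln N$, whereas that of Liu et al. (2017) is $O(N^{-1/2})$.

Thirdly, the question of Liu et al. (2017) has a negative answer in general if the parameters must be constants. Moreover, on one family of digraphs our eventual dwell time is optimal up to a constant factor among rules based on norms of local signals (Theorem 3).

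Several ingredients are borrowed from adaptive control: testing signals against exponential envelopes (Fu and Barmish, 1986), lowering a target decay rate (Ilchmann and Owens, 1990), memoryless gain adaptation (Ilchmann et al., 2002), and a slow search through gains (Mårtensson, 1985).

## 2 Network Model and Preliminaries

*Notation*: $\|\cdot\|$ is the Euclidean or induced norm, $\otimes$ is the Kronecker product, and $\mathrm i=\sqrt{-1}$. Signals are right-continuous, $f(t^-)$ is a left limit, and a node variable without its index denotes the stacked vector.

The graph has $N\ge2$ nodes and weights $a_{ij}\ge0$, where $a_{ii}=0$ and $a_{ij}>0$ means that $i$ hears $j$. Its Laplacian $L$ has entries $l_{ij}=-a_{ij}$ for $i\ne j$ and $l_{ii}=\sum_ja_{ij}$. Let $\bar d=\max_il_{ii}$, and let $\mathcal U_i$ consist of $i$ and all nodes from which information can reach $i$. Throughout, the graph is fixed and has a directed spanning tree. Zero is then a simple eigenvalue of $L$, and the other eigenvalues $\lambda_2,\dots,\lambda_N$ have positive real parts (Ren and Beard, 2005). For undirected graphs they are listed in increasing order.

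The nodes obey
$$\dot x_i=Hx_i+Bu_i,\qquad x_i\in\mathbb R^n,\ u_i\in\mathbb R^m.\tag{1}$$
Node $i$ broadcasts at times $0=t^i_0<t^i_1<\cdots$, without delay or loss. For $t\in[t^i_k,t^i_{k+1})$, put $\theta_i(t)=t-t^i_k$ and $\hat x_i(t)=\mathrm e^{H\theta_i(t)}x_i(t^i_k)$. Define
$$e_i=\hat x_i-x_i,\qquad z_i=\sum_ja_{ij}(x_j-x_i),\qquad \hat z_i=\sum_ja_{ij}(\hat x_j-\hat x_i).$$
Then
$$\hat z_i=z_i+\sum_ja_{ij}(e_j-e_i),\tag{2}$$
$$e_i(t)=-\int_{t-\theta_i(t)}^t\mathrm e^{H(t-s)}Bu_i(s)\,ds.\tag{3}$$
As in Liu et al. (2017), a node sends its state at $t=0$ and its error $e_i(t^-)$ at later broadcasts. Two estimators, for $\hat x_i$ and for $\sum_ja_{ij}\hat x_j$, then give it $e_i$ and $\hat z_i$.

**Definition 1.** A gain $K$ is *synchronizing* if $H-\lambda_iBK$ is Hurwitz for $i=2,\dots,N$.

This is the usual condition for synchronization under $u_i=Kz_i$. It is also the assumption of Liu et al. (2017), who use $u_i=K\hat z_i$ and the ETR
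$$t^i_{k+1}=\inf\{t\ge t^i_k+\tau_0:\ \|e_i(t)\|>\rho_0\|\hat z_i(t)\|\}\tag{4}$$
with constants $\tau_0,\rho_0$ computed from the whole network.

We replace these constants by the following *design data*, which are the same at every node:

- continuous, strictly decreasing functions $\tau,\rho,\beta:[0,\infty)\to(0,\infty)$ that tend to zero, for example $1/(1+\ell)$;
- a continuously differentiable gain schedule $K:[0,\infty)\to\mathbb R^{m\times n}$ with $K'(\ell)\to0$ as $\ell\to\infty$, for example a constant.

Each level $\ell\ge0$ defines an envelope $E_\ell(t)=\mathrm e^{\ell-\beta(\ell)t}$. Since $\beta$ decreases,
$$E_g(t)\le\mathrm e^{g-\ell}E_\ell(t),\qquad 0\le g\le\ell,\ t\ge0.\tag{5}$$
Node $i$ stores a scale $\mu_i\ge0$ and computes the levels of its two signals,
$$p_i(t)=\min\{\ell\ge0:\|e_i(t)\|\le\mu_i(t)E_\ell(t)\},$$
$$g_i(t)=\min\{\ell\ge0:\|\hat z_i(t)\|\le\mu_i(t)E_\ell(t)\},$$
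with $p_i=g_i=0$ if $\mu_i=0$. We consider two choices of scales.

- *Fixed scales.* Here $\mu_i\equiv1$, nothing is added to the messages, and no scale is ever pending.
- *Shared scales.* Here $\mu_i(0)=\|z_i(0)\|$, which node $i$ knows after the initial broadcasts. On receiving a larger value, the node adopts it. The initial value and each adopted value are *pending* until the node's next broadcast, to which the current $\mu_i$ is appended.

Shared scales thus follow a standard max-consensus update. Each $\mu_i$ takes at most $N$ values, so at most $N$ messages of a node carry a scalar.

The proposed controller and ETR are
$$u_i=K(g_i)\hat z_i,\tag{6}$$
$$t^i_{k+1}=\inf\Big\{t>t^i_k:\ t-t^i_k\ge\tau(p_i)\ \text{ and }\ \big[\,\|e_i\|\ge\rho(p_i)\|\hat z_i\|\ \text{ or }\ \mu_i\text{ is pending}\,\big]\Big\}.\tag{7}$$
At any instant, all nodes that meet their condition broadcast together. The variables are then updated, and the test is repeated until no node meets it. Since $\tau>0$, each node broadcasts at most once per instant.

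Between broadcasts $\dot{\hat z}_i=H\hat z_i$, so the inputs are known continuous functions of time. The levels are continuous there and the conditions in (7) are closed. Hence there is a unique solution, and it can cease to exist only if broadcasts accumulate.

**Lemma 1.** *While the solution of (1), (6), (7) exists, the following hold for every $i$ and every $\ell\ge0$.*

*(i) If $\mu_i(t)=0$, then $e_i(t)=\hat z_i(t)=0$.*

*(ii) At each $t$, at least one of the following is true:*
$$\theta_i\le\tau(\ell),\qquad\|e_i\|\le\rho(\ell)\|\hat z_i\|,\qquad\|e_i\|\le\mu_iE_\ell.$$

*(iii) If $\|e_i\|\le\mu_iE_\ell$ on a left neighbourhood of $t^i_{k+1}$, then $t^i_{k+1}-t^i_k\ge\tau(\ell)$.*

*(iv) The scale $\mu_i$ is nondecreasing and equals $\bar\mu_i:=\max_{j\in\mathcal U_i}\mu_j(0)$ for $t\ge(N-1)\tau(0)$. Also $\bar\mu_j\le\bar\mu_i$ for $j\in\mathcal U_i$.*

**Proof.** When $j$ broadcasts at a time $t>0$, its shared scale is either appended or has been sent before. Hence, for both choices of scales,
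$$\mu_i(t)\ge\mu_j(t^-)\quad\text{if $j$ broadcasts at $t>0$ and $a_{ij}>0$}.\tag{8}$$
For (i), use induction over the broadcasts. If $\mu_i(t)=0$, then $z_i(0)=0$. By (8), every error that $i$ has sent or received came from a node of zero scale, and was therefore zero. So $\hat z_i$, $u_i$ and $e_i$ vanish up to time $t$.

For (ii), the third alternative holds if $p_i\le\ell$. If $p_i>\ell$, one of the first two holds, since the condition in (7) is false once all broadcasts at time $t$ are complete.

For (iii), scales can only increase during an instant, so the level used in (7) at $t^i_{k+1}$ is at most $\ell$.

For (iv), a pending scale is sent within time $\tau(0)$, so a maximum crosses each link within that time. The last assertion follows from $\mathcal U_j\subseteq\mathcal U_i$. $\square$

## 3 Event-Triggered Control

We treat both choices of scales together through the condition
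$$\|z_i(0)\|\le\nu\mu_i(0)\quad\text{for all }i,\tag{9}$$
where $\nu\ge1$. With shared scales, every initial state satisfies (9) with $\nu=1$. With fixed scales, $\nu$ bounds the initial disagreement. Put $h=\|H\|$ and $\bar\mu=\max_i\mu_i(0)$.

The next lemma controls the period in which the scales are still spreading. It needs no stability assumption.

**Lemma 2.** *For every $T>0$ and $\nu\ge1$ there is $\Gamma\ge1$ such that every solution satisfying (9) exists on $[0,T]$ and obeys*
$$\max\{\|e_i(t)\|,\|\hat z_i(t)\|\}\le\Gamma\mu_i(t),\qquad0\le t\le T.$$
*In particular, all solutions exist on $[0,\infty)$. If $K$ is constant and $\nu=1$, then $\|e_i(t)\|\le\mu_i(t)\mathrm e^{c_0t}$ with $c_0=h+2(1+\bar d)\|BK\|$.*

**Proof.** Consider times $t\le T$ at which the solution exists. Put
$$\xi_j(t)=x_j(t)-\mathrm e^{Ht}x_j(0),\qquad\hat\xi_j(t)=\hat x_j(t)-\mathrm e^{Ht}x_j(0).$$
Let $F(t)\ge0$ be the least number such that $\|\xi_j(s)\|\le F(t)\mu_j(s^-)\mathrm e^{hs}$ for all $j$ and $0<s\le t$. It is finite because the scales take finitely many values and $\xi_j(s)=0$ whenever $\mu_j(s^-)=0$.

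If $t^j_k$ is the last broadcast of $j$ up to time $t$, then $\hat\xi_j(t)=\mathrm e^{H(t-t^j_k)}\xi_j(t^j_k)$, which is zero for $k=0$. By (8), $\|\hat\xi_j(t)\|\le F(t)\mu_i(t)\mathrm e^{ht}$ whenever $j=i$ or $a_{ij}>0$. Now
$$\hat z_i=\mathrm e^{Ht}z_i(0)+\sum_ja_{ij}(\hat\xi_j-\hat\xi_i),\qquad e_i=\hat\xi_i-\xi_i.$$
With $W=\nu+2\bar dF\ge1$, this gives
$$\|\hat z_i\|\le W\mu_i\mathrm e^{ht},\qquad\|e_i\|\le2F\mu_i\mathrm e^{ht}.\tag{10}$$
Hence $g_i\le(h+\beta(0))T+\ln W$. It follows that $\|BK(g_i)\|\le b_0+b_1\ln W$, where
$$b_1=\sup_\ell\|BK'(\ell)\|,\qquad b_0=\|BK(0)\|+b_1(h+\beta(0))T.$$
Since $\xi_i(t)=\int_0^t\mathrm e^{H(t-s)}Bu_i(s)ds$ and $\mu_i$ is nondecreasing,
$$F(t)\le\bar F(t):=\int_0^t(b_0+b_1\ln W)W\,ds.$$
The function $\bar W=\nu+2\bar d\bar F\ge W$ therefore satisfies $(\ln\bar W)'\le2\bar d(b_0+b_1\ln\bar W)$ almost everywhere. Gronwall's inequality bounds $\bar W$ on $[0,T]$ independently of the solution, and (10) yields $\Gamma$. By Lemma 1(iii), the inter-event times up to $T$ are at least $\tau(\ln\Gamma+\beta(0)T)$, so broadcasts cannot accumulate.

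For constant $K$ and $\nu=1$, we have $b_1=0$ and $W\le\mathrm e^{2\bar db_0t}$. Thus $2F\le2b_0t\,\mathrm e^{2\bar db_0t}\le\mathrm e^{2(1+\bar d)b_0t}$, and (10) gives the last claim. $\square$

We can now state the main result.

**Theorem 1.** *Suppose that the graph has a directed spanning tree and that some limit point $K_*$ of $K(\ell)$ as $\ell\to\infty$ is synchronizing. For every $\nu\ge1$ there are constants $\ell_*$ and $M$ such that every solution of (1), (6), (7) satisfying (9) has $p_i(t),g_i(t)\le\ell_*$ and*
$$t^i_{k+1}-t^i_k\ge\tau(\ell_*)>0,\qquad\max_{i,j}\|x_i(t)-x_j(t)\|\le M\bar\mu\,\mathrm e^{-\beta(\ell_*)t}\tag{11}$$
*for all $i$, $k$ and $t\ge0$. With shared scales, $\ell_*$ and $M$ are independent of the initial state, and*
$$\max_{i,j}\|x_i(t)-x_j(t)\|\le M\bar d\,\mathrm e^{-\beta(\ell_*)t}\max_{i,j}\|x_i(0)-x_j(0)\|.$$

**Proof.** We show that the envelope of a suitable level is never crossed. The constants $\sigma,c,c_1,c_2,c_3$ below depend neither on that level nor on the solution.

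*Step 1: a linear estimate.* Let $T=N\tau(0)$, so that $\mu_i=\bar\mu_i$ on $[T,\infty)$, and take $\Gamma$ from Lemma 2. Write
$$\dot x_j=Hx_j+BK_*z_j+w_j,\qquad w_j=B(u_j-K_*z_j).$$
The nodes of $\mathcal U_i$ hear only one another. So $L$ is block triangular after reordering, and the Laplacian $L_i$ of the subgraph on $\mathcal U_i$ is a diagonal block. Its zero eigenvalue is simple, and its other eigenvalues are among $\lambda_2,\dots,\lambda_N$.

The stack $Z$ of the $z_j$, $j\in\mathcal U_i$, lies in the range of $L_i\otimes I_n$ and satisfies
$$\dot Z=(I\otimes H-L_i\otimes BK_*)Z-(L_i\otimes I_n)(w_j)_{j\in\mathcal U_i}.$$
The system matrix is Hurwitz on this range. Hence there are $\sigma,c>0$ such that, for all $i$ and $t\ge T$,
$$\|z_i(t)\|\le c\,\mathrm e^{-\sigma(t-T)}\max_{j\in\mathcal U_i}\|z_j(T)\|+c\int_T^t\mathrm e^{-\sigma(t-s)}\max_{j\in\mathcal U_i}\|w_j(s)\|\,ds.\tag{12}$$

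*Step 2: candidate levels.* Define
$$\delta(\ell)=\|K(\ell)-K_*\|+\sup_{0\le g\le\ell}\mathrm e^{g-\ell}\|K(g)-K(\ell)\|+\tau(\ell/2)+\rho(\ell/2)+\mathrm e^{-\ell/2}.$$
Splitting the supremum at $g=\ell/2$ and using $a\mathrm e^{-a}\le1$, we bound it by
$$\sup_{s\ge\ell/2}\|K'(s)\|+\ell\,\mathrm e^{-\ell/2}\sup_{s\ge0}\|K'(s)\|,$$
which tends to zero. Thus $\liminf_{\ell\to\infty}\delta(\ell)=0$.

Consider any $\ell$ with $\delta=\delta(\ell)\le1$, $\beta(\ell)\le\sigma/2$ and $\Gamma\mathrm e^{\beta(0)T}\le\mathrm e^{\ell/2}$. Lemma 2 gives
$$\max\{\|e_j(t)\|,\|\hat z_j(t)\|\}\le\delta\mu_j(t)E_\ell(t),\qquad0\le t\le T.\tag{13}$$
By (2) and Lemma 1(iv), also $\|z_j(T)\|\le(1+2\bar d)\delta\bar\mu_jE_\ell(T)$.

*Step 3: estimates below the envelope.* Let $t^*\in[T,\infty]$ be the supremum of the times $t$ such that $\|\hat z_j\|\le\mu_jE_\ell$ on $[0,t)$ for all $j$. On $[0,t^*)$ we have $g_j\le\ell$, and (5) gives $\|\hat z_j\|\le\mathrm e^{g_j-\ell}\bar\mu_jE_\ell$. Consequently
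$$\|u_j-K_*\hat z_j\|\le\delta\bar\mu_jE_\ell,\qquad\|u_j\|\le(\|K_*\|+1)\bar\mu_jE_\ell.\tag{14}$$
In words, a node whose gain differs much from $K_*$ has a signal far below the envelope.

Apply Lemma 1(ii) at level $\ell/2$. In the first alternative, (3) and (14) give
$$\|e_j\|\le\tau(\ell/2)\,\mathrm e^{(h+\beta(0))\tau(0)}\|B\|(\|K_*\|+1)\bar\mu_jE_\ell.$$
In the second, $\|e_j\|\le\rho(\ell/2)\bar\mu_jE_\ell$. In the third, (5) gives $\|e_j\|\le\mathrm e^{-\ell/2}\bar\mu_jE_\ell$. Hence, for some $c_1\ge1$,
$$\|e_j(t)\|\le c_1\delta\bar\mu_jE_\ell(t),\qquad T\le t<t^*.\tag{15}$$
Since $w_j=B(u_j-K_*\hat z_j)+BK_*(\hat z_j-z_j)$, relations (2), (14), (15) and Lemma 1(iv) give $\|w_j\|\le c_2\delta\bar\mu_jE_\ell$ on $[T,t^*)$. Insert this in (12), and use $\beta(\ell)\le\sigma/2$ and $\bar\mu_j\le\bar\mu_i$ for $j\in\mathcal U_i$. For some $c_3\ge1+2\bar d$ we obtain
$$\|z_i(t)\|\le c_3\delta\bar\mu_iE_\ell(t),\qquad T\le t<t^*.\tag{16}$$

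*Step 4: invariance.* Choose $\ell=\ell_*$ as in Step 2, and such that also
$$(c_1+c_3+2\bar dc_1)\,\delta(\ell_*)\le\tfrac12.$$
This choice depends only on $\nu$, the network and the design data.

Suppose that $t^*<\infty$. Then (15) and (16) hold at $t^*$ too. If $t^*=T$, this follows from Step 2. If $t^*>T$, it follows because $z$ is continuous and each $e_j$ can jump only to zero. By (2),
$$\|\hat z_i(t^*)\|\le\tfrac12\bar\mu_iE_{\ell_*}(t^*).$$
If $\bar\mu_i>0$, right-continuity extends the bound $\|\hat z_i\|\le\bar\mu_iE_{\ell_*}$ beyond $t^*$. If $\bar\mu_i=0$, then $\hat z_i\equiv0$. This contradicts the definition of $t^*$, so $t^*=\infty$.

Together with (13) and (15), this shows that $\|e_i\|$ and $\|\hat z_i\|$ never exceed $\mu_iE_{\ell_*}$. The bounds on the levels follow, and Lemma 1(iii) gives the dwell time. The kernel of $L$ consists of the constant vectors, so $\max_{i,j}\|x_i-x_j\|$ is bounded by a constant times $\|z\|\le\|\hat z\|+\|L\|\|e\|$. This proves (11). For shared scales, take $\nu=1$ and note that $\bar\mu\le\bar d\max_{i,j}\|x_i(0)-x_j(0)\|$. $\square$

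**Corollary 1.** *On every graph with a directed spanning tree, the conclusions of Theorem 1 hold in each of the following cases.*

*(a) $K$ is any constant synchronizing gain.*

*(b) $(H,B)$ is stabilizable, $P>0$ solves $H^\top P+PH-PBB^\top P+I_n=0$, and*
$$K(\ell)=s\sin^2(s)\,B^\top P,\qquad s=(1+\ell)^{1/3}.$$

**Proof.** Case (a) is immediate. In case (b), $K'(\ell)=O(1/s)$, and $\kappa B^\top P$ is a limit point for every $\kappa\ge0$. As in Tuna (2008), the matrices $H_i=H-\lambda_i\kappa BB^\top P$ satisfy
$$H_i^*P+PH_i=-I_n+(1-2\kappa\operatorname{Re}\lambda_i)PBB^\top P.$$
Hence $\kappa B^\top P$ is synchronizing once $2\kappa\min_{i\ge2}\operatorname{Re}\lambda_i\ge1$. $\square$

**Remark 1.** Case (a) keeps the controller of Liu et al. (2017). In case (b) no part of the design depends on the graph. If $H$ is not Hurwitz, neither assumption of case (b) can be dropped. An uncontrollable mode that does not decay persists in $x_i-x_j$. Without a spanning tree, two disjoint groups of nodes hear nothing from outside and can follow different free trajectories.

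The level $\ell_*$ in Theorem 1 may be large. For a constant synchronizing gain $K$ we now give quantitative bounds. Let $\mathcal A$ be the restriction of $I_N\otimes H-L\otimes BK$ to the range of $L\otimes I_n$, and let $-\sigma_0<0$ be its spectral abscissa. Then
$$\dot z=\mathcal Az+(L^2\otimes BK)e,\qquad\hat z=z-(L\otimes I_n)e.\tag{17}$$
Let $G$ be the transfer matrix of (17) from $e$ to $\hat z$. For $0\le b<\sigma_0$ put $\gamma(b)=\sup_{\omega\in\mathbb R}\|G(\mathrm i\omega-b)\|$. For an undirected graph, orthogonal diagonalization of $L$ gives
$$\gamma(b)=\max_{i\ge2}\ \sup_{\operatorname{Re}s=-b}\lambda_i\big\|(sI_n-H+\lambda_iBK)^{-1}(sI_n-H)\big\|.\tag{18}$$
Call a triple $(\tau_0,\rho_0,\beta_0)$ of positive numbers *admissible* if $\beta_0<\sigma_0$ and
$$\gamma(\beta_0)^2\big(\rho_0^2+q(\beta_0)^2\big)<1,\qquad q(b)=\int_0^{\tau_0}\mathrm e^{bs}\|\mathrm e^{Hs}BK\|\,ds.\tag{19}$$
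All sufficiently small triples are admissible. The next lemma is a small-gain estimate of the kind used by Nešić and Teel (2004) and Dolk et al. (2017).

**Lemma 3.** *Let $(\tau_0,\rho_0,\beta_0)$ be admissible. There is $C\ge1$ with the following property. Suppose that $u_i=K\hat z_i$, that broadcasts do not accumulate, and that for some $\eta\ge0$ every node satisfies, at every time, one of*
$$\theta_i\le\tau_0,\qquad\|e_i\|\le\rho_0\|\hat z_i\|,\qquad\|e_i\|\le\eta\,\mathrm e^{-\beta_0t}.$$
*Then $\|z(t)\|+\|e(t)\|\le C(\|z(0)\|+\sqrt N\eta)\,\mathrm e^{-\beta_0t}$ for all $t\ge0$.*

**Proof.** By continuity, choose $b\in(\beta_0,\sigma_0)$ such that $\alpha=(\rho_0^2+q(b)^2)^{1/2}$ satisfies $\alpha\gamma(b)<1$. Put $R=\|z(0)\|+\sqrt N\eta$, $\|f\|_t^2=\int_0^t\mathrm e^{2bs}\|f(s)\|^2ds$, and
$$\phi_i(t)=\int_0^{\min\{t,\tau_0\}}\|\mathrm e^{Hs}BK\|\,\|\hat z_i(t-s)\|\,ds.$$
By (3) and the three alternatives,
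$$\|e(t)\|^2\le\rho_0^2\|\hat z(t)\|^2+\|\phi(t)\|^2+N\eta^2\mathrm e^{-2\beta_0t}.\tag{20}$$
Young's convolution inequality gives $\|\phi\|_t\le q(b)\|\hat z\|_t$. Therefore
$$\|e\|_t\le\alpha\|\hat z\|_t+\frac{R\,\mathrm e^{(b-\beta_0)t}}{\sqrt{2(b-\beta_0)}}.$$
Parseval's identity and the causality of (17) give $\|\hat z\|_t\le C_1\|z(0)\|+\gamma(b)\|e\|_t$. Since $\alpha\gamma(b)<1$, we obtain $\|e\|_t+\|\hat z\|_t\le C_2R\,\mathrm e^{(b-\beta_0)t}$.

Apply the Cauchy–Schwarz inequality to the definition of $\phi_i$ and to the variation-of-constants formula for (17), using $b<\sigma_0$. This yields
$$\|z(t)\|+\|\phi(t)\|\le C_3\mathrm e^{-bt}\big(\|z(0)\|+\|e\|_t+\|\hat z\|_t\big)\le C_4R\,\mathrm e^{-\beta_0t}.$$
Finally, $G(\infty)=-L\otimes I_n$ implies $\rho_0\|L\|\le\rho_0\gamma(b)<1$. From (17) and (20),
$$(1-\rho_0\|L\|)\|e(t)\|\le\rho_0\|z(t)\|+\|\phi(t)\|+R\,\mathrm e^{-\beta_0t},$$
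which completes the proof. $\square$

**Theorem 2.** *Let the graph have a directed spanning tree, let $K$ be constant and synchronizing, and let $\ell_0$ be any level for which $(\tau(\ell_0),\rho(\ell_0),\beta(\ell_0))$ is admissible.*

*(a) With either choice of scales and from every initial state, ETR (7) gives*
$$\|z(t)\|+\|e(t)\|\le C\big(\|z(0)\|+\sqrt N\bar\mu\,\mathrm e^{\ell_0}\big)\mathrm e^{-\beta(\ell_0)t},\tag{21}$$
*with $C$ from Lemma 3. Every node that broadcasts infinitely often satisfies*
$$\liminf_{k\to\infty}\,(t^i_{k+1}-t^i_k)\ge\tau(\ell_0).$$

*(b) Let $\Sigma\subset(0,\infty)$ be compact, with $H-\lambda BK$ Hurwitz for all $\lambda\in\Sigma$. One pair $\ell_0,C$ serves all connected undirected graphs with $\lambda_2,\dots,\lambda_N\in\Sigma$. With shared scales, all inter-event times on these graphs are at least $\tau(c\ln N)$, where $c$ depends only on $H,B,\Sigma$ and the design data.*

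**Proof.** (a) By Lemma 1(ii) at level $\ell_0$, Lemma 3 applies with $\eta=\bar\mu\,\mathrm e^{\ell_0}$. This gives (21).

Let $\ell>\ell_0$. Since $\beta(\ell)<\beta(\ell_0)$, (21) implies $\|e_i(t)\|\le\bar\mu_iE_\ell(t)$ for all large $t$ if $\bar\mu_i>0$. If $\bar\mu_i=0$, this holds by Lemma 1(i). So all late inter-event times are at least $\tau(\ell)$, by Lemma 1(iii). Now let $\ell\downarrow\ell_0$.

(b) The operator $\mathcal A$ is orthogonally similar to a block diagonal matrix with blocks $H-\lambda_iBK$. Replace $\sigma_0$ by the smallest stability margin of $H-\lambda BK$ over $\lambda\in\Sigma$, and take the maximum in (18) over $\Sigma$. By compactness, $\ell_0$ and all constants in the proof of Lemma 3 can then be chosen to depend on the graph only through $\Sigma$.

Now use shared scales, and let $D$ be the diameter of the graph. For $t\le D\tau(0)$, Lemma 2 gives
$$p_i(t)\le(c_0+\beta(0))D\tau(0),$$
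where $c_0$ is uniformly bounded because $\bar d\le\lambda_N$. For $t\ge D\tau(0)$ all scales equal $\bar\mu$, as in Lemma 1(iv). Since $\|z(0)\|\le\sqrt N\bar\mu$, (21) and (5) then give
$$p_i(t)\le\ell_0+\ln(2C\sqrt N).$$
It remains to bound $D$. For an integer $k>(\lambda_N/\lambda_2)\ln N$, each entry of $(I_N-L/\lambda_N)^k$ differs from $1/N$ by at most $(1-\lambda_2/\lambda_N)^k<1/N$, and so is nonzero. Hence $D\le1+(\lambda_N/\lambda_2)\ln N$. Thus $p_i\le c\ln N$ at all times, and Lemma 1(iii) applies. $\square$

**Remark 2.** The dwell time in Theorem 1 of Liu et al. (2017) is at most $1/(\lambda_N\|BK\|\sqrt{2N})$, as follows from their formula and $\ln(1+x)\le x$. In the setting of Theorem 2(b), the choice $\tau(\ell)=1/(1+\ell)$ with shared scales gives $1/(1+c\ln N)$ at all times and a constant eventually. If global information is available, Lemma 3 with $\eta=0$ also applies to their own rule (4). It gives exponential synchronization on digraphs and, in the setting of Theorem 2(b), constants $\tau_0,\rho_0$ independent of $N$.

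We finally show that the tuning cannot be avoided in general. Call an ETR *norm-based* if it is deterministic, is the same at all nodes, and uses only the following data: the time, the node's past broadcast times, the histories of $\|e_i\|$ and $\|\hat z_i\|$, and numbers that its neighbours compute from data of the same kind. Both (4) and (7) are norm-based.

**Theorem 3.** *(a) There are $H,B,K$ with $n=m=4$ such that $K$ is synchronizing on every undirected ring of odd length with unit weights, and yet, for each $\tau_0>0$ and $\rho_0\ge0$, ETR (4) fails to give synchronization on every sufficiently long odd ring.*

*(b) For $r=3,9,15,\dots$, let $\mathcal G_r$ be a directed ring of $r$ followers that all also hear one leader, with unit weights. There are $H,B,K$ with $n=m=2$ such that $K$ is synchronizing on every $\mathcal G_r$ and the following hold for $u_i=K\hat z_i$.*

- *Every norm-based ETR that synchronizes $\mathcal G_r$ from all initial states has a solution with infinitely many inter-event times below $\pi^2/r^2$.*
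- *ETR (7) with $\tau=\rho=\beta=1/(1+\ell)$ satisfies $\liminf_k(t^i_{k+1}-t^i_k)\ge1/(20r^2)$ at every node that broadcasts infinitely often.*

**Proof.** (a) Identify $\mathbb R^4$ with $\mathbb C^2$, and take
$$H=\operatorname{diag}(0,-4),\qquad B=I,\qquad K=\operatorname{diag}(3,\,-1-\mathrm i\sqrt8).$$
Then $H-\lambda BK$ is Hurwitz for $0<\lambda<4$. The largest Laplacian eigenvalue of an odd ring is $\lambda=2+2\cos(\pi/N)<4$, so $K$ is synchronizing. A corresponding eigenvector is $(\omega^j)_j$ with $\omega=\mathrm e^{\mathrm i\pi(N-1)/N}$.

Start node $j$ with $\omega^j$ in one complex coordinate and zero in the other. Let $a$ and $\kappa$ be the entries of $H$ and $K$ for that coordinate. After a common broadcast at $t_k$,
$$x_j(t_k+s)=\mathrm e^{as}(1-\lambda\kappa s)x_j(t_k),\qquad\frac{\|e_j(t_k+s)\|}{\|\hat z_j(t_k+s)\|}=|\kappa|s=3s.$$
Under (4), all nodes therefore broadcast together with period $\Delta=\max\{\tau_0,\rho_0/3\}$. Note that $\lambda\to4$ as $N\to\infty$.

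If $\Delta>1/4$, use the first coordinate. The modulus of its multiplier over one period tends to $12\Delta-1>1$.

If $v=4\Delta\le1$, use the second coordinate. The squared modulus of its multiplier tends to $\mathrm e^{-2v}(1+2v+9v^2)$. This exceeds one, because $\mathrm e^{2v}\le1+2v+(\mathrm e^2-3)v^2$ on $[0,1]$.

In both cases the disagreement diverges for all large odd $N$.

(b) Identify $\mathbb R^2$ with $\mathbb C$, and take $H=0$, $B=1$, $K=\mathrm e^{\mathrm i\pi/3}$. Let follower $j$ hear follower $j+1$ (mod $r$). The operator $\mathcal A$ is normal, and its eigenvalues are the numbers $-\zeta$ and their conjugates, where $\zeta=\mathrm e^{\mathrm i\pi/3}(2-\omega)$ and $\omega^r=1$. We have $1\le|\zeta|\le3$ and $\operatorname{Re}\zeta=1-\cos(\arg\omega+\pi/3)$. As $r/3$ is odd, the angle here runs over the odd multiples of $\pi/r$. Hence $K$ is synchronizing, with
$$\sigma_0=1-\cos(\pi/r),\qquad 2/r^2\le\sigma_0\le\min\{1/2,\ \pi^2/(2r^2)\}.$$

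Choose $\omega$ with $\operatorname{Re}\zeta=\sigma_0$. Start the leader at zero, where it stays, and follower $j$ at $\omega^j$. By induction, all followers have the same data and broadcast together, and $x_j(t_k+s)=(1-\zeta s)x_j(t_k)$. This factor never vanishes, since $\zeta$ is not real. Moreover,
$$|1-\zeta s|^2\ge1-2\sigma_0s+s^2\ge1\quad\text{for }s\ge2\sigma_0.$$
So the followers can approach the leader only if there are infinitely many inter-event times below $2\sigma_0\le\pi^2/r^2$.

For the last claim, (17) gives $G(s)=-\big(I+\mathcal A(sI-\mathcal A)^{-1}\big)(L\otimes I_2)$. Let $\operatorname{Re}s=-b$ with $0\le b\le\sigma_0/2$. By normality, the followers' errors are amplified by at most $3(1+6/\sigma_0)$. The leader's error is mapped by $L\otimes I_2$, with gain $\sqrt r$, into the mode $\omega=1$, where $|\zeta|=1$ and $\operatorname{Re}\zeta=1/2$. It is therefore amplified by at most $5\sqrt r$. Thus
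$$\gamma(b)\le3+9r^2+5\sqrt r\le11r^2.$$
For $\tau_0=\rho_0=\beta_0=1/(20r^2)$ we have $\beta_0\le\sigma_0/2$ and $q(\beta_0)\le1.01\tau_0$, so (19) holds. Theorem 2(a) completes the proof. $\square$

**Remark 3.** All nodes of all long rings have the same degree and the same unlabelled neighbourhood of any fixed radius. By Theorem 3(a), no formula that computes the constants of (4) from such data and from $H,B,K$ works for all synchronizing networks. By Theorem 3(b), even a norm-based rule with memory cannot in general guarantee a dwell time that is fixed independently of the digraph. Both examples have several inputs, and they do not rule out local constants for special node models such as the usual single integrator.

## 4 An Example

Consider the example of Liu et al. (2017). Ten nodes lie on a circle, each linked to two neighbours on either side, and
$$H=\begin{pmatrix}0&-0.5\\0.5&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad K=\begin{pmatrix}-0.5&1\end{pmatrix}.$$
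Their design has dwell time $0.0013$ s and a threshold of about $0.011$. We compare guaranteed bounds, which can be checked by hand.

The nonzero Laplacian eigenvalues take the values $4-\sqrt5$, $4$, $5$ and $4+\sqrt5$. The characteristic polynomial of $H-\lambda BK$ is $\chi(s)=s^2+\lambda s+(1+\lambda)/4$. Since $\chi(s-0.1)$ has positive coefficients, $\sigma_0>0.1$.

For $s=-0.1+\mathrm i\omega$ and $y=\omega^2$, the squared Frobenius norm of $(sI_2-H+\lambda BK)^{-1}(sI_2-H)$ is
$$1+\frac{|s^2+\frac14|^2+\frac{\lambda^2}4|s-1|^2}{|\chi(s)|^2}=1+\frac{y^2+(0.25\lambda^2-0.48)y+0.0676+0.3025\lambda^2}{y^2+(\lambda^2-0.7\lambda-0.48)y+(0.26+0.15\lambda)^2}.$$
For $1.5\le\lambda\le7$, each coefficient of the last numerator is at most nine times the corresponding coefficient of the denominator. Hence (18) gives $\gamma(0.1)\le\sqrt{10}\,(4+\sqrt5)<20$.

Also $\|\mathrm e^{Hs}BK\|=\sqrt5/2$ for real $s$, so $\tau_0=0.04$ gives $q(0.1)<0.045$. Since $20^2(0.02^2+0.045^2)=0.97<1$, the triple $(0.04,0.02,0.1)$ is admissible.

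Now use ETR (7) with $\tau(\ell)=0.4\,\mathrm e^{-\ell}$, $\rho(\ell)=0.2\,\mathrm e^{-\ell}$ and $\beta(\ell)=\mathrm e^{-\ell}$. Theorem 2(a) applies with $\ell_0=\ln10$. From every initial state, and even with fixed scales, the disagreement is $O(\mathrm e^{-0.1t})$ and the lower limit of the inter-event times is at least $0.04$ s. This is about thirty times the earlier guarantee, and the nodes use none of the above calculation.

## 5 Conclusion

A self-tuning threshold and dwell time give exponential synchronization of identical linear nodes on any fixed digraph with a spanning tree, without global parameters. The gain may be any synchronizing one, or it may tune itself if the nodes are stabilizable. The guarantees are independent of the initial state when the nodes share one scalar, and are uniform on bounded sets otherwise. Constants chosen from local data cannot achieve this in general.

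The analysis assumes exact models, a common initial time, and no delays, losses or disturbances. Under persistent disturbances the levels need not stay bounded, so the envelopes would have to be modified. We have also not determined whether the dwell time can be made independent of the initial state at all times without the appended scalar.
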